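# Non-perturbative continuum limit of $\phi^4$ theory on neurons on the two- and three-dimensional torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer of $N$ cosine neurons, with its parameter density reweighted by a quartic interaction, has been proposed as a way to simulate $\phi^4$ theory. Sen and Vaidya found cutoff-dependent $1/N$ terms in its perturbation series and left open whether it has a non-perturbative continuum limit. We settle this on a torus of fixed size in $d=2$ and $d=3$, at every positive coupling, for widths at least proportional to the number $M$ of Fourier modes below the cutoff $\Lambda$. With the ordinary mass counterterm, which does not depend on $N$, the network converges whenever $\Lambda\to\infty$ and $N/M\to\alpha_*\in(0,\infty]$. The limit is the $\Phi^4_d$ measure if and only if $\alpha_*=\infty$. The finite-width error in the law of the low modes is bounded by a power of $M/N$, uniformly in the cutoff.

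## I. Introduction

Neural network field theory (NNFT) replaces the path integral of a quantum field theory (QFT) by an average over network parameters. A layer of $N$ cosine neurons reproduces the free scalar field as $N\to\infty$ [1]. A local interaction is added by reweighting the parameter density with its Boltzmann factor [2]. A simulation has both a finite width and a finite cutoff $\Lambda$, which raises two questions:

1. Does the interacting network have a continuum limit with only the counterterms of the target QFT?
2. How fast must $N$ grow with $\Lambda$ for that limit to be the target QFT?

Sen and Vaidya [3] studied these questions perturbatively. They found cutoff-dependent $1/N$ terms that survive the tuning of the mass and coupling. For $d>2$ they argued that accuracy at order $n$ requires $N\gg(\Lambda\xi)^{n(d-2)}$, where $\xi$ is the correlation length, so that no fixed power of $\Lambda$ suffices at all orders. They read this as a sign that the errors are uncontrolled as $\Lambda\to\infty$, and left the non-perturbative problem open.

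The closest rigorous result is Frank's construction of finite-volume $\phi^4_2$ from a modified network [4]. There each dyadic shell $j$ has its own neurons, at least a constant times $(j+1)2^{4j}$ of them. The frequencies are continuous and are frozen before the interaction is introduced, and Wick ordering uses the sampled variance. The continuum limit in $d=3$ is left open. Other work optimizes the frequency distribution [5], finds obstructions to an exact QFT at finite width [6–8], and represents an already constructed QFT with countably many parameters [9].

We study the architecture of [2,3] on a fixed torus. It has one population of neurons, and all of their parameters respond to the interaction. Let $M\asymp\Lambda^d$ be the number of modes below the cutoff. For $d=2,3$ and $N/M$ bounded below, the answer to the first question is yes, and the answer to the second is exactly $N/M\to\infty$. Thus $N\gg\Lambda^3$ suffices for $\phi^4_3$ at every positive coupling, and no constant multiple of $\Lambda^3$ does.

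The proof writes the free network as a Gaussian field with a random, rough spectrum. We then construct $\phi^4_3$ for every spectrum below a fixed envelope, with no smoothness assumption. This step builds on the variational method and change of drift of Barashkov and Gubinelli [10]. Their paraproduct estimates use smooth Fourier multipliers, and we replace them by conditional expectations and random operator bounds. The resulting stability bound is strong enough to be averaged over the spectrum.

Section II states the result, and Section III describes the free network. Section IV treats the interaction at a fixed spectrum, and Section V averages over the spectrum. Section VI proves the main theorem, and Section VII discusses its scope. The longer estimates are in the appendices.

## II. The network and the main result

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure. Other side lengths follow by scaling. Fix $m>0$, $\lambda>0$ and $r\in\mathbb R$. For $k\in\mathbb Z^d$ and $\Lambda\ge1$ put
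$$\langle k\rangle=(1+|k|^2)^{1/2},\qquad G(k)=\frac1{|k|^2+m^2},\qquad G_\Lambda=G\,1_{|k|\le\Lambda}.$$
Let $M=\#\{k:|k|\le\Lambda\}$ and $\alpha=N/M$. The network output is
$$\phi(x)=\sqrt{2/\alpha}\,\sum_{i=1}^N a_i\sqrt{G(b_i)}\,\cos(b_i\cdot x+\theta_i).\tag{1}$$
In the free network all parameters are independent. The $a_i$ are standard Gaussians, the $\theta_i$ are uniform phases, and the $b_i$ are uniform on the $M$ modes.

For a finitely supported spectrum $c(k)$, define the tadpole, sunset and vacuum terms
$$\tau(c)=\sum_kc(k),\qquad \gamma_c=48\lambda^2c^{*3},\qquad e(c)=12\lambda^2c^{*4}(0)-288\lambda^3\sum_kc^{*2}(k)^3,\tag{2}$$
where $c^{*n}$ is a convolution power. With $\Gamma_\Lambda=\gamma_{G_\Lambda}(0)$, the interaction is
$$U_\Lambda(\phi)=\int\Big[\lambda\phi^4+\big(r-6\lambda\tau(G_\Lambda)+\Gamma_\Lambda\big)\phi^2\Big].\tag{3}$$
This is the usual two-loop mass counterterm.

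Multiply the parameter density by $e^{-U_\Lambda(\phi)}$ and normalize. Let $\nu_{N,\Lambda}$ be the resulting law of $\phi$. Let $\nu_{\infty,\Lambda}$ be the same reweighting of the Gaussian field with spectrum $G_\Lambda$. Its limit as $\Lambda\to\infty$ is the $\Phi^4_d$ measure. Section VI shows that this limit exists and agrees with the usual one defined by smooth cutoffs.

**Theorem 1.** *Let $d\in\{2,3\}$, $m>0$, $\lambda>0$ and $r\in\mathbb R$.*

*(a) There are an absolute constant $\delta>0$ and a constant $C(m,\lambda,r)$ with the following property. For all $\Lambda\ge1$ and $N\ge M$, the laws of $(\hat\phi(k))_{|k|\le\alpha^\delta}$ under $\nu_{N,\Lambda}$ and $\nu_{\infty,\Lambda}$ differ in total variation by at most $C(M/N)^\delta$.*

*(b) Suppose $\Lambda\to\infty$ and $N/M\to\alpha_*\in(0,\infty]$. Then $\nu_{N,\Lambda}$ converges weakly on $H^{-1}(\mathbb T^d)$, together with all smeared correlators. The limit $\nu_{\alpha_*}$ depends on the sequence only through $\alpha_*$, and $\nu_\infty$ is the $\Phi^4_d$ measure.*

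*(c) If $0<\alpha_*<\infty$, then $\nu_{\alpha_*}$ is singular with respect to the $\Phi^4_d$ measure of any mass, coupling and field normalization.*

*In particular, among widths with $\liminf N/M>0$, the network converges to $\Phi^4_d$ if and only if $N/M\to\infty$.*

We regard a field on $\mathbb T^2$ as a field on $\mathbb T^3$ with spectrum supported in $\mathbb Z^2\times\{0\}$, so one proof covers both dimensions. Throughout, $\epsilon>0$ is a sufficiently small absolute constant. Constants $C$ may change from line to line and never depend on $N$ or on a cutoff. We identify a function of $k$ with its Fourier multiplier.

## III. The free network at finite N

### A. Random spectrum

Let $\beta_i\in[0,2]$ be independent copies of $2\cos^2\theta$, with $\theta$ uniform, independent of the $b_i$. Put
$$s_k=\frac1{2\alpha}\sum_{i=1}^N\beta_i\,(1_{b_i=k}+1_{b_i=-k}).$$

**Lemma 1.** *The free field (1) can be sampled by first drawing $s$ and then drawing a centered stationary Gaussian field with spectrum $s_kG_\Lambda(k)$.*

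*Proof.* Let $\zeta_i$ be independent circular complex Gaussians with $E|\zeta_i|^2=1$. Polar coordinates show that $|a_i|$ has the law of $\sqrt{\beta_i}\,|\zeta_i|$. By rotation invariance, $a_ie^{i\theta_i}$ has the law of $\sqrt{\beta_i}\,\zeta_i$. Given $(b_i,\beta_i)$, the field is therefore Gaussian with covariance $\alpha^{-1}\sum_i\beta_iG(b_i)\cos(b_i\cdot(x-y))$. ∎

For $|k|\le\Lambda$ we have $Es_k=1$, and Bernstein's inequality gives
$$P(|s_k-1|>x)\le2e^{-\alpha\min(x,x^2)/C}.\tag{4}$$

### B. Crowded modes

Fix $A\ge2$ and call $k$ *crowded* if $s_k>A\langle k\rangle^\epsilon$. By (4),
$$P(\text{some mode is crowded})\le2\sum_ke^{-\alpha A\langle k\rangle^\epsilon/C}.\tag{5}$$
Define
$$c(k)=s_kG_\Lambda(k)\,1_{k\text{ not crowded}}.\tag{6}$$
Given $s$, the field is the sum of a Gaussian field with spectrum $c$ and an independent Gaussian field $\Psi$ on the crowded modes.

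**Lemma 2.** *For $\alpha\ge\alpha_0>0$ and every $p>0$, $Ee^{p\|\Psi\|_{H^1}}\le C(p,\alpha_0,m)$.*

*Proof.* We have $\|\Psi\|_{H^1}\le\sum_k\langle k\rangle|\hat\Psi(k)|$, and $s_k\ge1$ on crowded modes. The conditional expectation given $s$ is thus at most $\exp(C_p\sum_{\rm crowded}s_k)$. For a symmetric set $D$ of modes, independence of the neurons gives
$$E\exp\Big(q\sum_{k\in D}s_k\Big)\le\exp\big(|D|\alpha(e^{2q/\alpha}-1)\big)\le e^{C|D|}.$$
Take $q=C_p+1$ and sum over the possible crowded sets $D$. The result is at most $\prod_k(1+e^{C-A\langle k\rangle^\epsilon})<\infty$. ∎

## IV. Interacting theory at fixed spectrum

### A. Stability and convergence

In this section $c$ and $\mu$ are arbitrary deterministic, real, even functions on $\mathbb Z^3$ with
$$0\le c(k)\le\bar c(k):=A_1\langle k\rangle^{-2+\epsilon},\qquad\|\mu\|:=\sup_k|\mu(k)|\langle k\rangle^{-3\epsilon}<\infty.$$
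Let $S_0=\{0\}$ and $S_j=\{2^{j-1}\le|k|<2^j\}$. We switch on one shell at a time. Set $\dot c_t=c\,1_{S_j}$ for $j\le t<j+1$, and put $c_t=\int_0^t\dot c_v\,dv$ and $\gamma_t=\gamma_{c_t}$. Define
$$V_T(\phi)=\lambda\int\big[\phi^4-6\tau(c_T)\phi^2+3\tau(c_T)^2\big]+\langle\phi,(\gamma_T+\mu)\phi\rangle-\sum_k(\gamma_T+\mu)c_T+e(c_T).$$
Let $W_T$ be Gaussian with spectrum $c_T$. For a deterministic real trigonometric polynomial $\Psi$, put
$$\mathcal Z_T(f;\Psi)=E\,e^{-(f+V_T)(\Psi+W_T)},\qquad\mathcal Z_T(f)=\mathcal Z_T(f;0).$$
A *test function* is a Lipschitz function $f$ of finitely many modes with $|f|\le1$.

**Theorem 2.** *(i) If $c\,\hat\Psi=0$ and $p\ge0$, then for all $T$,*
$$\log\mathcal Z_T\big(-p\|\cdot\|_{H^{-3/4}};\Psi\big)\le C(A_1,\lambda,p)\big(1+\|\mu\|^{5/2}+\|\Psi\|_{H^1}\big).$$
*(ii) If $f$ is a test function of the modes $|k|<2^{j-1}$ and $T\ge j\ge1$, then*
$$|\log\mathcal Z_T(f)|\le C,\qquad|\log\mathcal Z_T(f)-\log\mathcal Z_j(f)|\le C2^{-j/13}.$$
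*Here $C$ depends only on $A_1$, $\lambda$ and an upper bound for $\|\mu\|$.*

The linear growth in $\|\Psi\|_{H^1}$ is what allows Lemma 2 to be used. By (ii), the limit $\mathcal Z_{c,\mu}(f)=\lim_T\mathcal Z_T(f)$ exists and is positive. It is a uniform limit of continuous functions of finitely many variables. Hence it is continuous under pointwise convergence of $(c,\mu)$ when $A_1$ and $\|\mu\|$ stay bounded.

### B. Variational formula

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega\times\mathbb T^3)$ and $\|\cdot\|_{L^p}$ for the spatial norm. At time $t$ put $L=2^t$. The notation $X\lesssim L^{a+}$ means $X\le CL^{a+n\epsilon}$ for an absolute integer $n$. Only finitely many such integers occur, and $\epsilon$ is chosen after them.

Let $\mathcal B$ be a standard Brownian motion in the real trigonometric polynomials with $|k|<2^T$. Put $J_t=\dot c_t^{1/2}$ and $W_t=\int_0^tJ\,d\mathcal B$. The Wick powers $\mathbb W_t^n$ of $W_t$ are martingales.

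A *drift* is a progressively measurable process $u$ in the same space, with all moments bounded on $[0,T]$. Put
$$Z_t=\Psi+\int_0^tJ_vu_v\,dv,\qquad\phi_t=W_t+Z_t.$$
We use the Föllmer–Boué–Dupuis formula [10–13] in the following form. For Lipschitz $f$ and every drift,
$$-\log\mathcal Z_T(f;\Psi)\le E\Big[(f+V_T)(\phi_T)+\tfrac12\int_0^T\|u_t\|_{L^2}^2dt\Big].\tag{7}$$
On a suitable filtered space there is an *optimal drift* attaining equality. For it, $\phi_T$ has the law of $\Psi+W_T$ reweighted by $e^{-f-V_T}$, and
$$u_t=-J_t\,E\big[\nabla(f+V_T)(\phi_T)\,\big|\,\mathcal F_t\big].\tag{8}$$
This is Girsanov's theorem for the reweighted measure. It applies because the space is finite-dimensional and $f+V_T$ is bounded below, with polynomially bounded gradient.

As in [10], we separate the singular part of the drift. Define
$$F_t=4\lambda\mathbb W_t^3+12\lambda\mathbb W_t^2Z_t,\qquad l_t=u_t+J_tF_t,$$
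$$Y_t=4\lambda\int_0^t\dot c_v\mathbb W_v^3\,dv,\qquad K_t=Z_t-\Psi+Y_t.$$
The size of the drift is measured by
$$B=1+\|\Psi\|_{H^1}+\|Z_T\|_4^4+\sup_{t\le T}E\|Z_t\|_{L^2}^4+\int_0^T\|l_t\|_2^2\,dt.$$
Finally put
$$\mathcal R_t=E\Big[\tfrac12\|J_tF_t\|_{L^2}^2-\langle2W_t+Z_t,\dot\gamma_tZ_t\rangle\Big]-\frac{d}{dt}e(c_t).$$

**Lemma 3.** *For every drift and all $j,t\le T$, with constants depending only on $A_1$ and $\lambda$,*
$$\int_j^{(j+1)\wedge T}\|\dot K_v\|_2\,dv\lesssim2^{-j+}B^{1/2},\qquad E\|Z_t\|_{H^{1/3}}^2\le CB,\qquad|\mathcal R_t|\lesssim L^{-1/12+}B^{3/4}.\tag{9}$$
*Moreover,*
$$E\Big[V_T(\phi_T)+\tfrac12\int_0^T\|u_t\|_{L^2}^2dt\Big]=\lambda\|Z_T\|_4^4+\tfrac12\int_0^T\|l_t\|_2^2dt+O\big(B^{15/16}+\|\mu\|B^{3/5}\big).\tag{10}$$

The proof is in Appendix B.

### C. Upper bound

Take the optimal drift and assume $c\,\hat\Psi=0$. We first control $Z_t$ by $Z_T$. For $j\le t<t_1=(j+1)\wedge T$, put $z_t=Z_t-Z_j$. By (8), $\dot z_t$ is a martingale on this interval, so $E[z_{t_1}|\mathcal F_t]=z_t+(t_1-t)\dot z_t$. Solving this equation gives
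$$z_t=\int_j^t\frac{t_1-t}{(t_1-v)^2}\,E[z_{t_1}|\mathcal F_v]\,dv.$$
The weights have total mass at most one. Both $Z_j$ and $z_{t_1}$ are orthogonal projections of $Z_T$, because $c\,\hat\Psi=0$. Hence $E\|Z_t\|_{L^2}^4\le16\|Z_T\|_4^4$.

Equality in (7), the identity (10) and Young's inequality now give
$$B/C\le-\log\mathcal Z_T(f;\Psi)-Ef(\phi_T)+C\big(1+\|\mu\|^{5/2}+\|\Psi\|_{H^1}\big).\tag{11}$$
Since $E\|\phi_T\|_{H^{-3/4}}\le C+B^{1/4}$, Theorem 2(i) follows.

### D. Lower bound

From now on $\Psi=0$, and constants may depend on $\|\mu\|$. Let $\chi_t$ be the indicator of $\|\mathbb W_t^2\|_{L^\infty}\le L^{9/8}$. By (A4) in Appendix A, $P(\chi_t=0)\le CL^{-10}$. Choose
$$u_t=-J_t\big(4\lambda\mathbb W_t^3+12\lambda\chi_t\mathbb W_t^2Z_t\big).$$
This is a linear equation for $Z$, and $\|\dot K_t\|_{L^2}\lesssim L^{-7/8+}\|Z_t\|_{L^2}$. Gronwall's inequality and (A4) bound all moments of $\sup_t\|Z_t\|_{L^2}$.

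Next, $\|\dot K_t\|_{L^4}\le CL^{3/4}\|\dot K_t\|_{L^2}$ is integrable in $t$, so $\|Z_T\|_4\le C$. Also $l_t=12\lambda(1-\chi_t)J_t(\mathbb W_t^2Z_t)$ satisfies $\|l_t\|_2\le CL^{-1}$. Thus $B\le C$ for this drift.

For a test function $f$, (7) and (10) give $\log\mathcal Z_T(f)\ge-C$. Together with part (i), this proves the first bound in Theorem 2(ii). By (11), the optimal drift for $f$ also has $B\le C$.

### E. Removing the cutoff

Let $L=2^T$. By (9) and (A4), every drift satisfies $E\|\phi_T\|_{L^\infty}\lesssim L^{1/2+}B^{1/2}$. Apply (11) to $f-L^{-5/8}\|\cdot\|_{L^\infty}$ and use the lower bound on $\mathcal Z_T(f)$. It follows that $L^{-5/8}\|\phi_T\|_{L^\infty}$ has a bounded exponential moment under the optimal drift for $f$.

For that drift, all moments of $L^{-5/8}\|Z_T\|_{L^\infty}$ are therefore bounded. Hölder's inequality gives
$$\|Z_T\|_6^6\le E\big[\|Z_T\|_{L^\infty}^{2+\epsilon}\|Z_T\|_{L^4}^{4-\epsilon}\big]\lesssim L^{5/4+}.$$
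Write $\nabla V_T(\phi_T)=F_T+R$, where
$$R=12\lambda W_TZ_T^2+4\lambda Z_T^3+2(\gamma_T+\mu)\phi_T.$$
Then $\|R\|_2\lesssim L^{11/12+}$, so $\|J_TR\|_2\lesssim L^{-1/12+}$.

Let $T>j$ be a non-integer, so that $f$ does not depend on the active shell. Wick polynomials solve the backward heat equation. Differentiating the Gaussian expectation therefore gives
$$\begin{aligned}\partial_T\log\mathcal Z_T(f)&=E\Big[\tfrac12\|J_T\nabla V_T(\phi_T)\|_{L^2}^2-\langle\phi_T,\dot\gamma_T\phi_T\rangle\Big]+\sum_k\dot\gamma_Tc_T-\partial_Te(c_T)\\&=\mathcal R_T+\tfrac12\|J_TR\|_2^2+12\lambda E\langle J_T(\mathbb W_T^2Z_T),J_TR\rangle+E\langle\dot Y_T,R\rangle.\end{aligned}$$
The first three terms are $\lesssim L^{-1/12+}$ in absolute value, by (9), (A4) and the bound on $J_TR$. The last term has three kinds of contribution:

- $E\langle Z_T,W_T\dot Y_TZ_T\rangle$ is $\lesssim L^{-1/12+}$ by Lemma 5 in Appendix A.
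- $E\langle\dot Y_T,(\gamma_T+\mu)W_T\rangle$ vanishes, because different Wiener chaoses are orthogonal.
- The remaining contributions are $\lesssim L^{-1/2+}$, by (A4) and $\|Z_T\|_4\le C$.

Thus $|\partial_T\log\mathcal Z_T(f)|\le C2^{-T/13}$. Integration completes the proof of Theorem 2. ∎

## V. Non-perturbative renormalization

Return to the random spectrum (6), with $\alpha\ge\alpha_0>0$. It lies below $\bar c$ with $A_1=A\max(1,m^{-2})$. Constants may now depend on $m,\lambda,r,A,\alpha_0$. Put
$$\Delta=\tau(c)-\tau(G_\Lambda),\qquad\Theta(c)=\Gamma_\Lambda\tau(c)-e(c),\qquad\mu_\Lambda=r+\Gamma_\Lambda-\gamma_{G_\Lambda}.$$
Take $T$ so large that $c_T=c$. Expanding (3) gives the exact identity
$$U_\Lambda=V_T+\mathcal E+\text{const}_\Lambda,$$
where the constant does not depend on $s$, and
$$\mu=\mu_\Lambda+6\lambda\Delta-(\gamma_c-\gamma_{G_\Lambda}),\qquad\mathcal E=3\lambda\Delta^2+r\Delta+\Theta(c)-\Theta(G_\Lambda).\tag{12}$$
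We drop the constant from now on. The mismatch between the fixed counterterm and the sampled spectrum is thus a random mass $\mu$ and a random vacuum energy $\mathcal E$.

To control them, let $c^{[j]}$ equal $c$ on $S_0\cup\dots\cup S_{j-1}$ and $G_\Lambda$ elsewhere. For $Q$ equal to $\tau$, $\Theta$ or $c\mapsto\gamma_c(q)$, put
$$X_j(Q)=Q(c^{[j+1]})-Q(c^{[j]}).$$
Let $X_j$ be the maximum of $|X_j(Q)|$ over $\tau$, $\Theta$ and all $|q|\le2^j$. Let $X=\sum_jX_j$.

**Lemma 4.** *(a) For every such $Q$, with $q$ unrestricted,*
$$|X_j(Q)|\le C2^{j(1+3\epsilon)}\max_{k\in S_j,\,G_\Lambda(k)>0}\Big|\frac{c(k)}{G(k)}-1\Big|\le C2^{j(1+4\epsilon)}.$$
*(b) For $x\ge2^{-j/3}$, $\;P(X_j>x)\le C2^{8j}\exp(-2^{j(1-8\epsilon)}x^2/C)$.*

*(c) For every $p>0$, $\;Ee^{pX^{5/2}}\le C_p$.*

*(d) For fixed $j$ and $Q$, $X_j(Q)$ is a polynomial in finitely many of the differences $c(k)-G(k)$, and its coefficients converge as $\Lambda\to\infty$.*

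The proof is in Appendix C. By (A1), the shells with $2^j<|q|$ change $\gamma_c(q)$ by at most $C\langle q\rangle^{3\epsilon}$. With (A3) and (12), this gives
$$\|\mu\|\le C(1+X),\qquad|\mathcal E|\le C(X+X^2).\tag{13}$$

Let $\mathcal Z(s;f)=E[e^{-f-U_\Lambda}\,|\,s]$ in the free network. By Lemma 1,
$$\int e^{-f}d\nu_{N,\Lambda}=\frac{E\mathcal Z(s;f)}{E\mathcal Z(s;0)}.$$
Condition also on $\Psi$ and apply Theorem 2(i). Then (13), Lemma 2, Lemma 4(c) and the Cauchy–Schwarz inequality give, for every $p\ge0$,
$$E\,\mathcal Z\big(s;-p\|\cdot\|_{H^{-3/4}}\big)^2\le E\,e^{C(1+X^{5/2}+\|\Psi\|_{H^1})}\le C.\tag{14}$$
This bound prevents rare arrangements of the neurons from dominating the interacting measure.

## VI. Continuum limit

### A. Existence: proof of Theorem 1(b)

Fix a test function $f$ and a threshold $A$. The finite-dimensional laws of $s$ converge. For $\alpha_*<\infty$, the limiting $s_k$ are compound Poisson, independent across pairs $\pm k$, with no atom except at zero. For $\alpha_*=\infty$ they equal one. In both cases the finite-dimensional laws of $c$ converge too.

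By Lemma 4(d), finite families of the $X_j(Q)$ converge jointly with $c$. By Lemma 4(b), the tails of $\sum_jX_j$ are uniformly small in probability. Hence $(c,\mu,\mathcal E)$ converges in law in the product topology, and $\|\mu\|$ is tight by (13). The continuity noted after Theorem 2 shows that $e^{-\mathcal E}\mathcal Z_{c,\mu}(f)$ converges in law to a positive random variable.

This quantity equals $\mathcal Z(s;f)$ when no mode is crowded. By (5), the exceptional probability tends to zero uniformly as $A\to\infty$. So $\mathcal Z(s;f)$ converges in law to a positive variable. By (14) with $A=2$, its expectation converges to a positive number.

Equation (14) also bounds every exponential moment of $\|\phi\|_{H^{-3/4}}$ under $\nu_{N,\Lambda}$. This gives tightness in $H^{-1}$ and uniform integrability of smeared correlators. Test functions determine the limit, so the measures converge. Interlacing two sequences shows that the limit depends only on $\alpha_*$.

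When $\alpha_*=\infty$, the limit of $(c,\mu,\mathcal E)$ is $(G,\mu_\infty,0)$, where $\mu_\infty=\lim\mu_\Lambda$. Therefore
$$\int e^{-f}d\nu_\infty=\mathcal Z_{G,\mu_\infty}(f)\big/\mathcal Z_{G,\mu_\infty}(0).\tag{15}$$
Theorem 2 gives the same limit for $\nu_{\infty,\Lambda}$. By the discussion of (A3), it also gives this limit when $G_\Lambda$ is replaced throughout by $\rho(k/\Lambda)^2G(k)$, with $\rho$ even, smooth, compactly supported and $\rho(0)=1$. That is the usual definition of $\Phi^4_d$ [10], with the finite mass convention fixed by $r$. ∎

### B. Finite N/M: proof of Theorem 1(c)

Let $O_j$ be the open set of fields with $\hat\phi(k)\ne0$ for all $k\in S_j\cap\mathbb Z^d$. If $s_k=0$, then $\hat\phi(k)=0$. For $k\ne0$, the limiting probability that $s_k=0$ is $e^{-2\alpha_*}$. The Cauchy–Schwarz inequality, (14) and weak convergence give, for $j\ge1$,
$$\nu_{\alpha_*}(O_j)\le C\,(1-e^{-2\alpha_*})^{|S_j\cap\mathbb Z^d|/4}.$$
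By the Borel–Cantelli lemma, $\nu_{\alpha_*}$-almost every field has infinitely many vanishing Fourier coefficients.

By (15) and Theorem 2(ii), each finite-dimensional marginal of a $\Phi^4_d$ measure is a total variation limit of absolutely continuous measures. Under $\Phi^4_d$, almost surely no Fourier coefficient vanishes. This holds for all parameters and is preserved by rescaling the field. ∎

### C. Finite-width error: proof of Theorem 1(a)

We may assume that $\alpha$ is large. Take $A=2$, and let $\mathcal G$ be the event on which:

- no mode is crowded;
- $|s_k-1|\le\alpha^{-1/3}$ for all $|k|\le\min(\Lambda,\alpha^{1/7})$;
- $X_j\le2^{-j/3}$ whenever $2^j>\alpha^{1/7}$.

By (4), (5) and Lemma 4(b), $P(\mathcal G^c)\le C/\alpha$. By (14), $\mathcal G^c$ contributes at most $C\alpha^{-1/2}$ to $E\mathcal Z(s;f)$. On $\mathcal G$, Lemma 4(a) and (12) give
$$\|\mu\|\le C,\qquad|\mathcal E|+\max_{|q|\le\alpha^{1/7}}|\mu(q)-\mu_\Lambda(q)|\le C\alpha^{-1/21}.$$

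Choose an integer $T$ with $2^T\asymp\alpha^{1/120}$, and let $f$ be a test function of the modes $|k|<2^{T-1}$. By Theorem 2(ii), replacing $\mathcal Z_{c,\mu}(f)$ and $\mathcal Z_{G_\Lambda,\mu_\Lambda}(f)$ by their values at time $T$ costs $C2^{-T/13}$.

Now interpolate linearly between $(c,\mu)$ and $(G_\Lambda,\mu_\Lambda)$, and write $\mathcal Z_T(f)$ as a Lebesgue integral over the modes of $c_T$. Along the interpolation, the logarithmic derivative of the integrand is a quadratic polynomial in $\phi$. It is bounded by $C\alpha^{-1/21}2^{5T}(1+\|\phi\|_{H^{-1}}^2)$. Theorem 2 bounds the interacting expectation of the last factor. Hence
$$\big|E\mathcal Z(s;f)-\mathcal Z_{G_\Lambda,\mu_\Lambda}(f)\big|\le C\big(2^{-T/13}+\alpha^{-1/21}2^{5T}\big)\le C\alpha^{-\delta}$$
for an absolute $\delta<1/120$. The bound is uniform over such $f$. Dividing by the case $f=0$ proves the claim. ∎

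## VII. Summary and outlook

On a fixed torus in two and three dimensions, the cosine network needs no counterterm beyond those of $\phi^4$ theory when $N/M$ stays bounded below. It has a continuum limit at every positive limiting ratio $N/M$, and it gives the target theory exactly when this ratio diverges. The cutoff dependence found in [3] therefore does not obstruct the non-perturbative limit in this setting. We make no claim about individual perturbative coefficients.

The modification proposed in [3], which keeps only products of four distinct neurons, cannot serve as a non-perturbative definition. To see this, take $N\ge4$ and restrict to $b_i=0$ and $|\theta_i|\le1$ for all $i$. Let $a_1,a_2,a_3,-a_4\in[t,t+1]$, and let $|a_i|\le1$ otherwise. The modified quartic is then at most $-t^4/C+Ct^3$, with $C$ depending on $N$ and $\Lambda$. The Gaussian weight and any mass term cost only $O(t^2)$, so the partition function is infinite.

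We have not treated $N/M\to0$, infinite volume or $d=4$, and our exponent $\delta$ is not optimized. The identity
$$\operatorname{Var}\tau(sG_\Lambda)=\frac{3}{2\alpha}\sum_kG_\Lambda(k)^2-\frac{\tau(G_\Lambda)^2}{N}$$
indicates why $d=4$ differs. This variance is $O(M/N)$ for $d\le3$, whereas the sum diverges logarithmically in $d=4$.

## Appendix A: Lattice sums and Gaussian estimates

### 1. Lattice sums

Comparison of sums with integrals gives, for $R\ge1$,
$$\bar c^{*2}(q)\le C\langle q\rangle^{-1+2\epsilon},\qquad\sup_q\sum_{|p|\le R}\bar c(p)\,\bar c^{*2}(q-p)\le CR^{3\epsilon}.\tag{A1}$$
Consequently, uniformly in the momentum,
$$\begin{gathered}\dot c_t\lesssim L^{-2+},\qquad\tau(c_t)\lesssim L^{1+},\qquad\dot c_t*c_t\lesssim L^{-1+},\qquad\gamma_t+\dot\gamma_t\lesssim L^{0+},\\ c_t^{*2}\le C,\qquad c_t^{*n}\lesssim L^{n-3+}\quad(n=3,4,5).\end{gathered}\tag{A2}$$
We also have
$$|\Gamma_\Lambda-\gamma_{G_\Lambda}(k)|\le C\log(2+|k|),\tag{A3}$$
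and the difference converges for each $k$ as $\Lambda\to\infty$.

For $d=2$ this follows from dominated convergence. For $d=3$, the difference is $48\lambda^2\sum_q[G_\Lambda(q)-G_\Lambda(q-k)]G_\Lambda^{*2}(q)$, and $G_\Lambda^{*2}(q)\le C\langle q\rangle^{-1}$. The region $|q|\le2|k|$ gives the logarithm.

On a dyadic annulus of radius $R>2|k|$, we have $\sum_q|G_\Lambda(q)-G_\Lambda(q-k)|\le C|k|$, including the layer at the cutoff. That annulus contributes at most $C|k|/R$. These uniform tail bounds prove (A3) and the convergence. The same argument applies to smooth cutoffs and gives the same limit.

### 2. Gaussian estimates

All $L^p(\Omega)$ norms of a Gaussian polynomial of bounded degree are comparable, by hypercontractivity [14]. A trigonometric polynomial of degree $O(L)$ satisfies $\|g\|_{L^\infty}\le CL^{3/p}\|g\|_{L^p}$. By (A2),
$$\|\mathbb W_t^n\|_2^2=n!\,\tau(c_t)^n\lesssim L^{n+},\qquad\|\dot Y_t\|_2^2=96\lambda^2\sum_k\dot c_t^2\,c_t^{*3}\lesssim L^{-1+}.$$
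Stationarity then gives, in every $L^p(\Omega)$ with $p<\infty$,
$$\|\mathbb W_t^n\|_{L^\infty}\lesssim L^{n/2+},\qquad\|\dot Y_t\|_{L^\infty}\lesssim L^{-1/2+}.\tag{A4}$$

Let $\check h$ denote the kernel of a multiplier $h$. The Wick isometry gives
$$E\Big|\iint\check h(x-y):\!W_t(x)^aW_t(y)^b\!:e^{-ik\cdot x+ik'\cdot y}\Big|^2\le(a+b)!\,\sup|h|^2\;c_t^{*(a+b)}(k-k').\tag{A5}$$

Define a field and an operator by
$$\Xi_t=48\lambda^2\,\mathbb W_t^2\,\dot c_t\mathbb W_t^3-2\dot\gamma_tW_t,\qquad\mathsf A_tg=72\lambda^2\,\mathbb W_t^2\,\dot c_t(\mathbb W_t^2g)-\dot\gamma_tg.$$
Since $\dot\gamma_t=144\lambda^2\dot c_t*c_t*c_t$, the subtractions remove exactly the terms with two Wick contractions. The terms with zero or one contraction have the form (A5), with $h=\dot c_t$ or $h=\dot c_t*c_t$ respectively. For $\Xi_t$ their degrees are five and three. Hence
$$E\Xi_t=0,\qquad E|\hat\Xi_t(k)|^2\lesssim L^{-2+}.\tag{A6}$$

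**Lemma 5.** *Let $\mathsf A$ be $\mathsf A_t$, multiplication by $W_t\dot Y_t$, or multiplication by $h\mathbb W_t^2$ for a deterministic multiplier with $|h|\lesssim L^{-1+}$. For every random field $Z$,*
$$E|\langle Z,\mathsf AZ\rangle|\lesssim L^{-1/12+}\big(E\|Z\|_{L^2}^4\big)^{1/4}\big(E\|Z\|_{H^{1/3}}^2\big)^{1/2}.$$

*Proof.* In each case $\|\mathsf A\|_{\rm op}\lesssim L^{0+}$ in $L^4(\Omega)$, by (A2) and the argument for (A4). Each Fourier matrix entry is a sum of at most two terms of the form (A5). One has degree four and multiplier $\lesssim L^{-2+}$. The other has degree two and multiplier $\lesssim L^{-1+}$. So every entry is $\lesssim L^{-1+}$ in $L^4(\Omega)$.

Let $\Pi$ project onto $|k|\le L^{1/4}$. The Hilbert–Schmidt norm of $\Pi\mathsf A\Pi$ is $\lesssim L^{3/4-1+}$ in $L^4(\Omega)$. Also $\|(1-\Pi)Z\|_{L^2}\le L^{-1/12}\|Z\|_{H^{1/3}}$. Split $Z$ using $\Pi$ and apply Hölder's inequality with exponents $4,4,2$. ∎

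## Appendix B: The energy identity

We prove Lemma 3. By the definition of $B$, $\|Z_t\|_2\le B^{1/4}$ and $\|\Psi\|_{L^2}\le B^{1/4}$.

**1. Regularity of the drift.** We have $\dot K_t=J_tl_t-12\lambda\dot c_t(\mathbb W_t^2Z_t)$, which is supported in the active shell. The first bound in (9) follows from (A2) and (A4). Interpolation gives
$$\|\Psi\|_{H^{1/3}}\le\|\Psi\|_{L^2}^{2/3}\|\Psi\|_{H^1}^{1/3}\le B^{1/2}.$$
Summing the shell bounds for $Y$ and $K$ in $Z=\Psi-Y+K$ gives the second bound in (9).

**2. Cancellation of the divergences.** Expanding $\|J_tF_t\|_{L^2}^2$ gives
$$\mathcal R_t=8\lambda^2\|J_t\mathbb W_t^3\|_2^2+E\langle\Xi_t,Z_t\rangle+E\langle Z_t,\mathsf A_tZ_t\rangle-\frac d{dt}e(c_t).$$
The first term is $48\lambda^2\sum_k\dot c_tc_t^{*3}=\frac d{dt}12\lambda^2c_t^{*4}(0)$. For $v\le t$, Wick's theorem gives
$$E\big[\mathbb W_t^2(x)\mathbb W_t^3(y)\mathbb W_v^3(z)\big]=36\,\check c_t(x-y)\,\check c_v(x-z)\,\check c_v(y-z)^2.$$
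With $\sigma_t=c_t^{*2}$, it follows that
$$E\langle\Xi_t,Y_t\rangle=1728\lambda^3\int_0^t\sum_k\dot\sigma_t\dot\sigma_v\sigma_v\,dv=\frac d{dt}\,288\lambda^3\sum_k\sigma_t^3.$$
These two contributions cancel $\frac d{dt}e(c_t)$. Since $E\langle\Xi_t,\Psi\rangle=0$, we are left with
$$\mathcal R_t=E\langle\Xi_t,K_t\rangle+E\langle Z_t,\mathsf A_tZ_t\rangle.$$
By (A6), the first term is $\lesssim\sum_{j\le t}2^{3j/2}L^{-1+}2^{-j+}B^{1/2}\lesssim L^{-1/2+}B^{1/2}$. Lemma 5 bounds the second. This completes (9).

**3. Completing the square.** Expand $V_T(W_T+Z_T)$ in $Z_T$. The terms without $Z_T$ have total expectation $e(c_T)$. Apply Itô's formula to
$$4\lambda\langle\mathbb W_t^3,Z_t\rangle+6\lambda\langle\mathbb W_t^2,Z_t^2\rangle+\langle2W_t+Z_t,\gamma_tZ_t\rangle,$$
which vanishes at $t=0$. Use $\langle F_t,J_tu_t\rangle+\frac12\|u_t\|_{L^2}^2=\frac12\|l_t\|_{L^2}^2-\frac12\|J_tF_t\|_{L^2}^2$. The error term in (10) is then exactly
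$$-\int_0^T\mathcal R_t\,dt+2\int_0^TE\langle\gamma_t\phi_t,\dot Z_t\rangle\,dt+E\langle2W_T+Z_T,\mu Z_T\rangle+4\lambda E\int W_TZ_T^3.\tag{B1}$$
The first term is $O(B^{3/4})$ by (9).

**4. Mass terms.** Chaos orthogonality gives $E\langle\gamma_tW_t,\dot Y_t\rangle=0$. Therefore
$$|E\langle\gamma_t\phi_t,\dot Z_t\rangle|\lesssim L^{1/2+}\|\dot K_t\|_2+L^{0+}B^{1/4}\big(L^{-1/2+}+\|\dot K_t\|_2\big).$$
By (9), this integrates to $O(B^{3/4})$.

Similarly $E\langle W_T,\mu Z_T\rangle=E\langle W_T,\mu K_T\rangle$, and summing over shells bounds this by $C\|\mu\|B^{1/2}$. Interpolation between $L^2$ and $H^{1/3}$ gives
$$|E\langle Z_T,\mu Z_T\rangle|\le\|\mu\|\,E\|Z_T\|_{H^{3\epsilon/2}}^2\le C\|\mu\|B^{3/5}.$$

**5. Cubic term.** Fix an integer $0\le j<T$ and put
$$w=W_{(j+1)\wedge T}-W_j,\qquad\bar Z=E[Z_T|\mathcal F_j],$$
$$\eta=Y_T-E[Y_T|\mathcal F_j],\qquad\kappa=K_T-E[K_T|\mathcal F_j].$$
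Then $Z_T=\bar Z-\eta+\kappa$. Only times after $j$ contribute to $\eta$ and $\kappa$. With $L=2^j$, (A4) and (9) give, for every finite $p$,
$$\|w\|_p\lesssim L^{1/2+},\qquad\|\eta\|_p\lesssim L^{-1/2+},\qquad\|\kappa\|_2\lesssim L^{-1+}B^{1/2}.$$
Also $\|\bar Z\|_4\le B^{1/4}$, and hence $\|\kappa\|_4\le CB^{1/4}$. Interpolation yields $\|\kappa\|_{16/7}\lesssim L^{-3/4+}B^{7/16}$.

Pointwise,
$$Z_T^3=\bar Z^3-3\eta\bar Z^2+O\big(\eta^2(|\bar Z|+|\eta|)\big)+O\big(|\kappa|(Z_T^2+\bar Z^2+\eta^2)\big).$$
Multiply by $w$, integrate and take expectations. The first term vanishes because $E[w|\mathcal F_j]=0$. The third is $\lesssim L^{-1/2+}B^{1/4}$. The fourth is $\lesssim L^{-1/4+}B^{15/16}$, by Hölder's inequality with exponents $16$, $16/7$ and $2$.

For the second term, Gaussian conditioning gives $E[w\eta|\mathcal F_j]=h\mathbb W_j^2$, where
$$h=12\lambda\int_j^T\dot c_v*(c_{v\wedge(j+1)}-c_j)\,dv.$$
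Thus $0\le h\le12\lambda\sup(c_T-c_j)\,\tau(c_{j+1})\lesssim L^{-1+}$. Since $\bar Z$ is $\mathcal F_j$-measurable, Lemma 5 and Jensen's inequality bound this term by $L^{-1/12+}B^{3/4}$.

Summing over $j$ gives $|E\int W_TZ_T^3|\le CB^{15/16}$. Together with (B1), this proves (10). ∎

## Appendix C: Concentration of the random counterterms

We prove Lemma 4.

**1. Changing one mode at a time.** Order the pairs $\pm k$ by increasing $|k|$, and replace $G_\Lambda$ by $c$ one pair at a time. While $\pm k$ is being changed, the intermediate spectrum $\tilde c$ lies below $\bar c$ and equals $G_\Lambda$ at larger momenta. Let $\partial$ denote differentiation in the common value at $\pm k$. We claim that
$$|\partial Q(\tilde c)|\le C\langle k\rangle^{3\epsilon},\qquad|\partial^2Q(\tilde c)|\le C.\tag{C1}$$

For $\tau$ and $\gamma_c(q)$, this follows from the boundedness of $\bar c$ and $\bar c^{*2}$. The first two derivatives of $\sum_q\tilde c^{*2}(q)^3$ are bounded because $\bar c\in\ell^2$ and $\bar c^{*2}\in\ell^4$.

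The rest of $\Theta$ has bounded second derivative. Its first derivative is $\Gamma_\Lambda-\gamma_{\tilde c}(k)$, doubled if $k\ne0$. By (A1), $|\gamma_{\tilde c}(k)-\gamma_{G_\Lambda}(k)|\le C\langle k\rangle^{3\epsilon}$. Now (A3) proves (C1). Summing over a shell gives part (a).

For part (d), expand $Q$ around $G_\Lambda$. The linear coefficients of $\Gamma_\Lambda\tau(c)-12\lambda^2c^{*4}(0)$ converge by Appendix A. All other coefficients are built from nonnegative sums that increase with $\Lambda$. These sums are bounded by the estimates just given, so they converge too.

**2. Poisson width.** By part (a), it suffices to prove (b) for large $j$ with $2^{j-1}\le\Lambda$, and for $x\le C2^{j(1+4\epsilon)}$.

First let the number of neurons be Poisson with mean $N$, keeping $\alpha$ fixed. The variables $\xi_k=c(k)/G(k)-1$ are then independent across pairs, and $|\xi_k|\le A\langle k\rangle^\epsilon$. Since $Es_k=1$ and $Ee^{s_k}\le C$, we also have $|E\xi_k|\le C\langle k\rangle^{-10}$.

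By (C1), changing the pair $\pm k$ changes $Q$ by
$$h_k\xi_k+O(\langle k\rangle^{-4+2\epsilon}),\qquad|h_k|\le C\langle k\rangle^{-2+3\epsilon},$$
where $h_k$ depends only on earlier pairs. Over the shell $S_j$, the remainders and the means contribute less than $2^{-j/3}/2$. Azuma's inequality and a union bound over $Q$ give
$$P_{\rm Poisson}(X_j>x)\le C2^{3j}\exp\big(-2^{j(1-8\epsilon)}x^2/C\big).\tag{C2}$$

**3. Fixed width.** The fixed-width law is the Poisson law conditioned on having $N$ neurons, an event of probability at least $1/(C\sqrt N)$. There are three cases.

- Suppose that $S_0\cup\dots\cup S_j$ contains at most $M/2$ of the modes. The number of other neurons is Poisson with mean at least $N/2$, so its point probabilities are at most $C/\sqrt N$. Conditioning therefore multiplies (C2) by at most a constant.
- Otherwise $2^j\ge\Lambda/C$. If also $N\le\Lambda^{10}$, conditioning costs at most $C\sqrt N\le C2^{5j}$.
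- If $N>\Lambda^{10}$, then (4) gives $\max_{|k|\le\Lambda}|s_k-1|\le\Lambda^{-2}$ except with probability $Ce^{-\Lambda^3/C}$. When this bound holds, part (a) gives $X_j\le2^{-j/3}$. This suffices because $2^{j(1-8\epsilon)}x^2\le C\Lambda^3$.

This proves part (b).

**4. Exponential moments.** Hölder's inequality and part (a) give
$$X^{5/2}\le C\sum_j2^{j\epsilon}X_j^{5/2}\le C\sum_j2^{-j\epsilon}\,2^{j(1/2+4\epsilon)}X_j^2.$$
By convexity, it is enough to bound $E\exp(Cp\,2^{j(1/2+4\epsilon)}X_j^2)$ uniformly in $j$. For bounded $j$, use part (a). For large $j$, the exponent is bounded on $X_j\le2^{-j/3}$. On the complement, integrate the tail bound (b), using $1/2+4\epsilon<2/3<1-8\epsilon$. This proves part (c). ∎

## References

[1] J. Halverson, *Building quantum field theories out of neurons*, arXiv:2112.04527.

[2] M. Demirtas, J. Halverson, A. Maiti, M. D. Schwartz and K. Stoner, *Neural network field theories: non-Gaussianity, actions, and locality*, Mach. Learn. Sci. Tech. 5, 015002 (2024).

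[3] S. Sen and V. Vaidya, *Viability of perturbative expansion for quantum field theories on neurons*, arXiv:2508.03810.

[4] S. Frank, *Constructive neural network field theory: $\phi_2^4$ in finite volume*, arXiv:2610.00453.

[5] Z. Zhang, *Optimal architecture and fundamental bounds in neural network field theory*, arXiv:2604.27050.

[6] C. Ferko and A. Mutchler, *Neural network field theory at finite width*, arXiv:2608.21588.

[7] T. R. Harvey, *What neural network field theory can and cannot realise on a computer*, arXiv:2608.21523.

[8] V. Jejjala and B. Robinson, *Lattice $\phi^4$ theory from neural networks*, arXiv:2612.07855. This paper notes the atom caused by an empty mode for independent neurons on a fixed lattice. Theorem 1(c) shows that such atoms survive the interaction and the continuum limit.

[9] C. Ferko, J. Halverson and A. Mutchler, *Universality of neural network field theory*, arXiv:2601.14453.

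[10] N. Barashkov and M. Gubinelli, *A variational method for $\Phi^4_3$*, Duke Math. J. 169, 3339 (2020).

[11] H. Föllmer, *An entropy approach to the time reversal of diffusion processes*, Lect. Notes Control Inf. Sci. 69, 156 (1985).

[12] M. Boué and P. Dupuis, *A variational representation for certain functionals of Brownian motion*, Ann. Probab. 26, 1641 (1998).

[13] J. Lehec, *Representation formula for the entropy and functional inequalities*, Ann. Inst. H. Poincaré Probab. Statist. 49, 885 (2013).

[14] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).
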